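# Symplectic Euler with Nesterov Damping Can Diverge at Every Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential inclusion modelling Nesterov acceleration, with damping $r/t$ and $r\ge3$, minimizes nonsmooth convex functions at the rate $O(1/t^2)$. França, Robinson and Vidal gave it a Hamiltonian formulation and proposed discretizing it with a symplectic Euler method. We quantify how badly the rate can fail under this discretization.

Consider a convex function of one variable whose slope tends to $a>0$ at $+\infty$ and to $-b<0$ at $-\infty$, with error $o(|x|^{-1/2})$. For every stepsize $\epsilon$, some runs started at rest are unbounded. The worst-case asymptotic growth of the objective, over starting points and subgradient choices, is exactly $\frac{3ab}{8r}(1+\chi)\,\epsilon t$. Here $\chi=1/(P+Q)$ if $a/b=P/Q$ in lowest terms with $P+Q$ odd, and $\chi=0$ otherwise.

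In any dimension, we determine the worst-case growth within a factor of two for every full-rank regression problem with absolute, Huber or log-cosh loss. For each $r\ge3$, we also construct a polyhedral function on $\mathbb R^5$ on which, for every stepsize, an open set of starting points diverges.

## 1 Introduction

**Accelerated flows and symplectic integrators.** The continuous limit of Nesterov's method is a second-order differential equation [2]. França, Robinson and Vidal [1] derived its nonsmooth counterpart

$$\alpha^{-1}\boldsymbol M\Big(\ddot X+\frac rt\dot X\Big)\in-\partial\Phi(X),\qquad \boldsymbol M=\boldsymbol A^T\boldsymbol A, \tag{1}$$

as a model of relaxed and accelerated ADMM. They proved that $\Phi(X(t))-\Phi^\star=O(1/t^2)$ for convex $\Phi$ and $r\ge3$.

They also wrote (1) in Hamiltonian form and discretized it with a dissipative symplectic Euler method, which uses one subgradient per step [1, Eq. (36)]. This method is the reference solution in their experiments, and they suggest such integrators as an alternative to ADMM.

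For smooth problems, backward error analysis supports this approach [3–6]. For nonsmooth potentials, a single crossing of a kink can produce an energy error of first order in the stepsize [7]. We ask whether these errors can accumulate indefinitely on a fixed convex problem, despite the damping.

**Momentum methods with subgradients.** The integrator is a heavy ball subgradient method whose momentum tends to one. On a $G$-Lipschitz problem, standard Lyapunov arguments [8, 9] add an error of order $G^2\epsilon t$ to the continuous rate. Some accumulation of this kind is unavoidable in the worst case [10], by the oracle lower bounds of [11]. Those bounds use a different function for each horizon, in a dimension that grows with the horizon.

Cycles and slow trajectories of the heavy ball method are known in low dimension [12–14]. They concern constant momentum, and the function is fitted to the parameters. Neither line of work describes the long-time behaviour of the integrator on a given objective.

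**Paper contributions.** We prove that divergence occurs on every member of several standard problem classes, at every stepsize. In one dimension we find its exact rate, which depends only on $r$ and the two asymptotic slopes. Table 1 summarizes the results.

| objective | lower bound | upper bound |
|---|---|---|
| any function on $\mathbb R$ with slopes $a,b$ as in Definition 2 | $\frac{3ab}{8r}(1+\chi)$ | $\frac{3ab}{8r}(1+\chi)$ |
| any regression problem on $\mathbb R^d$ as in Corollary 5 | $\frac{3G^2}{8r}$ | $\frac{3G^2}{4r+6}$ |
| the polyhedral function of Theorem 6 | positive on an open set of starts | $\frac{3G^2}{4r+6}$ |

*Table 1: Bounds on the worst-case value of $\limsup_k(\Phi(x_k)-\Phi^\star)/(\epsilon t_k)$, for $r\ge3$ and any $\epsilon>0$.*

The mechanism is related to Fermi acceleration in piecewise smooth models [15, 16]. To pass from a model function to a general one, we adapt the idea of the anti-integrable limit [17]. The bound $3G^2/(4r+6)$ combines known Lyapunov techniques. To our knowledge, the lower bounds and the sharp one-dimensional upper bound are new.

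**Preliminaries and notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Phi^\star=\min\Phi$, and $\Phi^c$ for the convex conjugate. The notation $f\asymp g$ means that $f$ and $g$ are within positive constant factors of each other.

**Assumption 1.** *The function $\Phi:\mathbb R^d\to\mathbb R$ is convex, coercive and $G$-Lipschitz, and $r\ge3$.*

**Definition 2** (Asymptotic axis). *The function $\Phi$ has an asymptotic axis with slopes $a,b>0$ if there are a unit vector $e$ and an open cone $\mathcal K\ni e$ such that, as $\|x\|\to\infty$ and uniformly over $\xi\in\partial\Phi(x)$,*

$$\xi=ae+o(\|x\|^{-1/2})\ \text{ for }x\in\mathcal K,\qquad \xi=-be+o(\|x\|^{-1/2})\ \text{ for }x\in-\mathcal K. \tag{2}$$

When $d=1$, this holds for every coercive convex function whose graph has an asymptote at each end. Indeed, the error in the slope is then monotone and integrable, hence $o(1/|x|)$. Examples include $|x|$, $\sqrt{1+x^2}$, and sparse logistic regression in one variable.

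We set

$$\chi(a,b)=\begin{cases}\dfrac1{P+Q}&\text{if }a/b=P/Q\text{ in lowest terms and }P+Q\text{ is odd},\\[1mm] 0&\text{otherwise.}\end{cases} \tag{3}$$

## 2 Symplectic Euler as a Dynamical System

Let $\boldsymbol M$ be invertible, $t_k=k\epsilon$ and $\eta(t)=r\log t$. The method of [1] is

$$p_{k+1}=\exp\big(\eta(t_k)-\eta(t_{k+1})\big)p_k-\epsilon\alpha\xi_k,\qquad x_{k+1}=x_k+\epsilon\boldsymbol M^{-1}p_{k+1},$$

with $\xi_k\in\partial\Phi(x_k)$. The change of variables $x\mapsto(\boldsymbol M/\alpha)^{1/2}x$ reduces it to the case $\boldsymbol M=\boldsymbol I$, $\alpha=1$. All hypotheses and constants below refer to these coordinates. With $v_k=x_k-x_{k-1}$, the method becomes

$$v_{k+1}=\gamma_kv_k-\epsilon^2\xi_k,\qquad \xi_k\in\partial\Phi(x_k),\qquad \gamma_k=\Big(\frac k{k+1}\Big)^r. \tag{4}$$

A *run* is a solution of (4) for $k\ge0$ with $v_0=0$. If $\Phi$ is differentiable, $x_0$ determines the run. We study the worst-case divergence rate

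$$\mathcal D(\Phi,\epsilon)=\sup_{\text{runs}}\ \limsup_{k\to\infty}\frac{\Phi(x_k)-\Phi^\star}{\epsilon t_k}. \tag{5}$$

An informal calculation for $\Phi=|x|$ and $\epsilon=1$ explains the results. Without damping, an iterate leaving $0$ with speed $(n-1)/2$ returns to $0$ after $n$ steps with the same speed. A subgradient of size $1/2$ at the origin then lengthens the next flight by one step.

Damping removes about $rn^2/(6k)$ from the speed in each flight. Since subgradients have size at most $1$, flights can be lengthened while $rn^2/(6k)<1/2$. A flight has height about $n^2/8$, which suggests the growth $3k/(8r)$. The factor $1+\chi$ appears because flight lengths are integers.

## 3 Divergence Rates

We state the results here and prove them in the appendices.

### 3.1 A General Upper Bound

**Theorem 3.** *Under Assumption 1, for every $\epsilon>0$,*

$$\mathcal D(\Phi,\epsilon)\le\frac{3G^2}{4r+6}. \tag{6}$$

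### 3.2 Divergence Along an Asymptotic Axis

**Theorem 4.** *Let Assumption 1 hold, and let $\Phi$ have an asymptotic axis with slopes $a,b$. Let $\epsilon>0$.*

*(i) In every dimension,*

$$\mathcal D(\Phi,\epsilon)\ge\frac{3ab}{8r}\big(1+\chi(a,b)\big). \tag{7}$$

*(ii) If $d=1$, then (7) is an equality.*

**Corollary 5.** *Let $\Phi(x)=\sum_{i=1}^N\ell_i(\langle u_i,x\rangle)$, where the nonzero vectors $u_i$ span $\mathbb R^d$. Suppose that each $\ell_i:\mathbb R\to\mathbb R$ is convex, with subgradients $\pm\lambda_i+o(|s|^{-1/2})$ as $s\to\pm\infty$, where $\lambda_i>0$. Let $G$ be the smallest Lipschitz constant of $\Phi$. Then for all $r\ge3$ and $\epsilon>0$,*

$$\frac{3G^2}{8r}\le\mathcal D(\Phi,\epsilon)\le\frac{3G^2}{4r+6}. \tag{8}$$

We comment on the scope of these statements.

- Corollary 5 covers absolute, Huber and log-cosh regression, with or without an $\ell_1$ penalty. Its hypotheses are invariant under invertible linear changes of variables, so no choice of $\boldsymbol M$ or $\alpha$ removes the divergence. For $r=3$ the bounds are $G^2/8$ and $G^2/6$.
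- Smoothing does not change the rate. For $r=3$, both $|x|$ and $\sqrt{1+x^2}$ have $\mathcal D=1/8$ at every stepsize.
- The starting points depend on $\epsilon$, and for general $\Phi$ they may be far from the minimizer. There is therefore no conflict with estimates on compact sets as $\epsilon\to0$.
- We make no claim about the measure of these starting points. If a run meets a kink, the construction selects the subgradient there.

### 3.3 Divergence From an Open Set

The next example removes the last two qualifications. Its starting points form an open set that approaches the minimizer as $\epsilon\to0$, and its runs never meet a kink.

**Theorem 6.** *Let $r\ge3$, and let $q>2r/3$ be an odd integer. There are a function $\Phi:\mathbb R^5\to\mathbb R$ and a nonempty bounded open set $U$ with the following properties.*

*(i) $\Phi$ is a maximum of finitely many linear functions and is positive away from $0$.*

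*(ii) For every $\epsilon>0$ and $x_0\in\epsilon^2U$, the function $\Phi$ is differentiable at every iterate of the run from $x_0$. Moreover,*

$$\Phi(x_k)\to\infty,\qquad \limsup_{k\to\infty}\frac{\Phi(x_k)}{\epsilon t_k}\ge\frac1{4q}. \tag{9}$$

## 4 Conclusion

The $O(1/t^2)$ rate of (1) cannot be extended to the symplectic method (4), however small the fixed stepsize. An error of order $\epsilon t$ occurs on each problem covered by Theorem 4, and in one dimension we found its sharp constant. By contrast, the accelerated proximal point method retains the rate $O(1/k^2)$ [18].

Our results concern the integrator of [1], not its ADMM variants. It remains open to close the gap in (8), and to describe the behaviour of (4) from a typical starting point.

## A Upper Bounds

In the appendices we take $\Phi^\star=0$ and $\epsilon=1$. The general case follows by replacing $\Phi$ with $\epsilon^2(\Phi-\Phi^\star)$. Reversing the axis if necessary, we assume $a\le b$.

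Put $h_k=1-\gamma_k=r/k+O(k^{-2})$ and $F_k=\xi_k+h_kv_k$. Then (4) has the equivalent forms

$$v_{k+1}=v_k-F_k,\qquad (k+1)^rv_{k+1}=k^rv_k-(k+1)^r\xi_k. \tag{10}$$

Summing the first form twice gives, for $k'=k+n$,

$$v_{k+1}=\frac{x_{k'}-x_k}n+\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)F_{k+l},\qquad -v_{k'}=-\frac{x_{k'}-x_k}n+\sum_{l=1}^{n-1}\frac lnF_{k+l}. \tag{11}$$

We call $\xi_k$ the *force* at step $k$.

### A.1 Proof of Theorem 3

Translate a minimizer to $0$, fix a run, and write $\Phi_k=\Phi(x_k)$. We first obtain rough bounds by the averaging argument of [8, 9]. Let

$$\beta_k=k^r\sum_{i>k}i^{-r}=\frac k{r-1}-\frac12+\frac r{12k}+O(k^{-3}),\qquad s_k=1+\beta_{k+1},\qquad z_k=x_k+\beta_kv_k.$$

By (10), $z_{k+1}=z_k-s_k\xi_k$. Convexity gives $\langle\xi_k,x_k\rangle\ge\Phi_k$ and $\langle\xi_k,v_k\rangle\ge\Phi_k-\Phi_{k-1}$. Hence

$$s_k(1+\beta_k)\Phi_k+\tfrac12\|z_{k+1}\|^2\le s_k\beta_k\Phi_{k-1}+\tfrac12\|z_k\|^2+\tfrac12s_k^2G^2. \tag{12}$$

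The inequality $s_k\beta_k\le s_{k-1}(1+\beta_{k-1})$ is equivalent to $\beta_k(\beta_{k+1}-\beta_{k-1})\le1+\beta_{k-1}$. Since $r\ge3$, the left side is at most $\beta_k+o(1)$ and the right side is at least $\beta_k+\frac12-o(1)$.

Thus (12) telescopes for large $k$, and its left side is $O(k^3)$. A coercive convex function grows at least linearly, so

$$\Phi_k=O(k),\qquad x_k=O(k),\qquad v_k=(z_k-x_k)/\beta_k=O(\sqrt k). \tag{13}$$

Now put $H_k=\frac12\|v_k\|^2+\Phi_{k-1}$ and $W_k=\langle x_{k-1},v_k\rangle$. From (10), (13) and the same convexity inequalities,

$$H_{k+1}-H_k\le-\frac rk\|v_k\|^2+\frac{G^2}2+o(1),\qquad W_{k+1}-W_k\le\|v_k\|^2-\Phi_{k-1}+O(\sqrt k). \tag{14}$$

Therefore $\widetilde H_k=H_k+\frac{2r}{3k}W_k=H_k+O(\sqrt k)$ satisfies

$$\widetilde H_{k+1}\le\Big(1-\frac{2r}{3k}\Big)\widetilde H_k+\frac{G^2}2+o(1).$$

For any $c>3G^2/(4r+6)$, the positive part of $\widetilde H_k-ck$ is eventually nonincreasing. This proves (6). ∎

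### A.2 An Arithmetic Lemma

Set $J=a+b$ and $\delta^\star=J(1-\chi)/2$. If $a=Pg$ and $b=Qg$ with $P,Q$ coprime integers, then $\delta^\star=g\lfloor(P+Q)/2\rfloor$. In all cases,

$$\delta^\star\le J/2\le J-\delta^\star\le b. \tag{15}$$

**Lemma 7.** *(i) For each $m\in b\mathbb Z$, the interval $[m+b-\delta^\star,\,m+\delta^\star]$ meets $a\mathbb Z$.*

*(ii) Let $\delta<\delta^\star$. If $m_0,m_1,\dots$ lie alternately in $a\mathbb Z$ and $b\mathbb Z$, in either order, and $m_{j+1}-m_j\le\delta$ for all $j$, then $m_j\le m_0+C(a,b,\delta)$.*

*Proof.* (i) If $\chi=0$, the interval has length $a$. Otherwise it has length $a-g$ and endpoints in $g\mathbb Z$. In both cases it contains a multiple of $a$.

(ii) Call $m\in b\mathbb Z$ a *barrier* if $[m+b-\delta,\,m+\delta]$ contains no multiple of $a$. The terms in $b\mathbb Z$ cannot pass from at most $m$ to at least $m+b$ in two steps, since the intermediate term would lie in this interval. It suffices to show that barriers occur with bounded gaps.

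If $a/b$ is irrational, the interval is empty or has length $2\delta-b<a$. The claim follows because an irrational rotation visits every open arc with bounded gaps.

If $a/b$ is rational, all differences lie in $g\mathbb Z$, so we may replace $\delta$ by $\delta^\star-g$. The interval is then empty or has length at most $a-2g$. Thus $m$ is a barrier whenever $m+b-\delta\equiv g\pmod a$, and this happens periodically in $b\mathbb Z$. ∎

### A.3 Proof of the Upper Bound in Theorem 4 (ii)

Suppose that a run satisfies

$$\limsup_k H_k/k>c_2>c_1>\frac{3ab}{8r}(1+\chi).$$

There are then windows $[K',K]$, with $K'\to\infty$, such that

$$H_k\ge c_1k\ \text{ on }[K',K],\qquad \sqrt{H_K}-\sqrt{H_{K'}}\to\infty. \tag{16}$$

This is clear if $H_k\ge c_1k$ for all large $k$. Otherwise, choose $K$ with $H_K\ge c_2K$, and let $K'-1$ be the last earlier index with $H_k<c_1k$. By (14), $H_{k+1}\le H_k+O(1)$, so $H_{K'}\le c_1K+O(1)$ and (16) follows. The same increment bound shows that $(K-K')/\sqrt K\to\infty$.

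Below, error terms are uniform over the window as $K'\to\infty$.

*Nodes.* Put $B=(K')^{1/4}$. Call $k$ an *up-node* if $x_k\le B<x_{k+1}$, and a *down-node* if $x_k\ge-B>x_{k+1}$.

By (2) and (13), $F_i=a+o(1)$ when $x_i>B$, and $F_i=-b+o(1)$ when $x_i<-B$. Since $v_i=O(\sqrt i)$, the segment between two consecutive iterates meets $[-B,B]$ within $O(\sqrt{K'})$ steps of $K'$. There the objective is $O(\sqrt{K'})$, so (16) shows that the speed is of order $\sqrt{K'}$. The velocity changes by $O(1)$ per step, so a node occurs at that step or the next.

*One flight.* Let $k\in[K',K)$ be an up-node. Then $x_k=O(\sqrt k)$ and

$$u:=v_{k+1}=\sqrt{2H_{k+1}}+O(1)\asymp\sqrt k.$$

While the run remains above $B$, its velocity decreases by $a+o(1)$ per step. It therefore returns below $B$ after $(2/a+o(1))u$ steps, with velocity $-(1+o(1))u$.

As $B=o(u)$, the next node $k'=k+n$ is a down-node, and $x_i>B$ for $k<i<k'$. Moreover, $n\asymp\sqrt k$ and

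$$v_{k+l}=a(n/2-l)+o(n),\qquad 1\le l\le n. \tag{17}$$

The second differences of $x_i$ in this flight are at most $-a/2$. Hence

$$x_i\ge B+\tfrac a4(i-k-1)(k'-1-i)\qquad(k<i<k').$$

It follows that $\sum_{k<i<k'}x_i^{-1/2}=O(1)$, and (2) gives $\sum_{k<i<k'}|\xi_i-a|=o(1)$.

Assign to the flight the number $m=an\in a\mathbb Z$. Substituting the last estimate and (17) into (11) yields

$$\begin{aligned}v_{k+1}&=\frac{m-a}2+\frac{rm^2}{12ak}+\frac{x_{k'}-x_k}n+o(1),\\ -v_{k'}&=\frac{m-a}2-\frac{rm^2}{12ak}-\frac{x_{k'}-x_k}n+o(1).\end{aligned} \tag{18}$$

The quotient $(x_{k'}-x_k)/n$ is bounded. By the definition of the nodes, it is also at least $-2B/n=o(1)$. In particular,

$$m=\sqrt{8H_{k+1}}+O(1). \tag{19}$$

The reflected statements hold for a flight starting at a down-node, with $b$ in place of $a$.

*Consecutive flights.* Suppose that $k'<K$, and let $m'\in b\mathbb Z$ be assigned to the flight from $k'$. Since $\xi_{k'}\le a$, we have $-v_{k'+1}\le-v_{k'}+a$. Applying (18) to both flights, and then (16) and (19), gives

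$$m'-m\le J-\frac r6\Big(\frac{m^2}{ak}+\frac{(m')^2}{bk'}\Big)+o(1)\le J\Big(1-\frac{4rc_1}{3ab}\Big)+o(1).$$

The same bound holds at an up-node. By the choice of $c_1$, the right side is eventually below a fixed $\delta<\delta^\star$.

By Lemma 7 (ii) and (19), $\sqrt H$ increases by at most $O(1)$ between the first and last nodes of the window. These nodes are within $O(\sqrt{K'})$ steps of $K'$ and $O(\sqrt K)$ steps of $K$, respectively. Since $H_{k+1}\le H_k+O(1)$, we obtain $\sqrt{H_K}-\sqrt{H_{K'}}\le O(1)$. This contradicts (16). ∎

## B Lower Bounds

We first construct runs for the model function $\Phi_0(x)=\max\{ax,-bx\}$. We then show that nearby runs exist for $\Phi$.

### B.1 Flights Under a Constant Force

For integers $k,n\ge1$, let $w_0,\dots,w_n$ solve

$$\nu_l=w_l-w_{l-1},\qquad \nu_{l+1}=\gamma_{k+l}\nu_l-1\quad(1\le l<n),\qquad w_0=w_n=0.$$

Define the launch speed $L(k,n)=\nu_1$ and the damped return speed $R(k,n)=-\gamma_{k+n}\nu_n$. With $S_l=\sum_{i=1}^l(k+i)^{-r}$, the second form of (10) gives

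$$w_l=\sum_{i=1}^{n-1}(k+i+1)^r\,\frac{S_{\min(l,i)}\,(S_n-S_{\max(l,i)})}{S_n}\ \ge0. \tag{20}$$

**Lemma 8.** *Let $k>r$.*

*(i) We have $0\le R(k,n)\le\frac{n-1}2\le L(k,n)$ and $0<L(k,n+1)-L(k,n)\le\frac12(1+rn/k)$.*

*(ii) If $rn\le2k$, then $w_l\asymp l(n-l)$ and $L\asymp R\asymp n-1$, with absolute constants.*

*(iii) If $n=O(\sqrt k)$, then $w_l=\frac12l(n-l)+O(\min\{l,n-l\})$, and as $k\to\infty$,*

$$L=\frac{n-1}2+\frac{rn^2}{12k}+O(k^{-1/2}),\qquad R=\frac{n-1}2-\frac{rn^2}{12k}+O(k^{-1/2}). \tag{21}$$

*Proof.* (i) By (11),

$$L=\frac{n-1}2+\sum_{l=1}^n\Big(1-\frac ln\Big)h_{k+l}\nu_l,\qquad R=\frac{n-1}2+\sum_{l=1}^n\frac lnh_{k+l}\nu_l. \tag{22}$$

The coefficients of $\nu_l$ decrease in the first sum. They increase in the second, because $(i+1)h_i$ increases in $i$, by concavity of $s\mapsto1-(1-s)^r$. Summation by parts, with $w_l\ge0$ and $w_0=w_n=0$, gives the first claim.

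Continuing the flight for one more step under the same force leads to the position $-(R+1)$. Raising the launch speed by $1$ raises this position by

$$\sum_{l=0}^n\Big(\frac{k+1}{k+1+l}\Big)^r\ge\sum_{l=0}^n\Big(1-\frac rk\Big)^l\ge\frac{n+1}{1+rn/k}.$$

The last inequality follows by induction on $n$. Since $0<R+1\le(n+1)/2$, the bound on the increment follows.

(ii) The weights $(k+i)^r$, $1\le i\le n$, differ by a factor of at most $\exp(2)$. With equal weights, (20) equals $l(n-l)/2$. Finally, $L=w_1$ and $R=\gamma_{k+n}w_{n-1}$, where $\gamma_{k+n}\ge\exp(-1)$.

(iii) The sequence $(k+l)^r\nu_l$ is decreasing, so (ii) gives $\nu_l=O(n)$. Thus $\nu_{l+1}-\nu_l=-1+O(n/k)$. Since $\sum_l\nu_l=0$, we get $\nu_l=\frac{n+1}2-l+O(1)$. Summing from the nearer endpoint gives the estimate for $w_l$, and substituting in (22) gives (21). ∎

### B.2 A Divergent Run for the Model Function

Fix $0<\kappa<a/4$ and put

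$$\Theta=\frac{6ab}{rJ}\,(J-\delta^\star-4\kappa)>0.$$

Let $a_j=b$ for even $j$ and $a_j=a$ for odd $j$. The constants $c,C>0$ below do not depend on $k_0$.

**Lemma 9.** *For every sufficiently large $k_0$, there is a run $\bar x_k$ for $\Phi_0$, with forces $\bar\xi_k$, whose zeros are $k_0<k_1<\cdots$. With $n_j=k_{j+1}-k_j$, it has the following properties.*

*(i) For $k<k_0$, $\bar x_k\ge ck_0(k_0-k)$. On $[k_j,k_{j+1}]$ the run is $(-1)^{j+1}a_j$ times the flight $w$ with parameters $(k_j,n_j)$.*

*(ii) For all $j$, $\bar\xi_{k_j}\in[-b+\kappa,\,a-\kappa]$ and $c\sqrt{k_0}\le n_j\le2k_j/r$.*

*(iii) We have $n_j=O(\sqrt{k_j})$ as $j\to\infty$, and $\limsup_k\Phi_0(\bar x_k)/k\ge\Theta/8$.*

*Proof.* Apply the force $a$ for $k<k_0$, so that $\bar v_k=-ak^{-r}\sum_{i\le k}i^r$ for $1\le k\le k_0$. Choose $\bar x_0$ so that $\bar x_{k_0}=0$. Since $|\bar v_k|\ge ak/(r+1)$, the first claim of (i) holds. The damped speed on arrival is $V_0=ak_0/(r+1)+O(1)$.

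Given $k_j$ and $V_j$, let $n_j$ be the largest $n$ such that

$$a_jL(k_j,n)\le V_j+a_{j-1}-\kappa. \tag{23}$$

It exists because $L(k_j,1)=0$ and $L(k_j,n)\to\infty$. Append the corresponding flight, and put

$$m_j=a_jn_j,\qquad k_{j+1}=k_j+n_j,\qquad V_{j+1}=a_jR(k_j,n_j).$$

The force required at $k_j$ lies in $[-b+\kappa,a-\kappa]$ precisely when (23) holds together with

$$a_jL(k_j,n_j)\ge V_j-a_j+\kappa. \tag{24}$$

*Step 1: upper bounds on flight lengths.* Lemma 8 (i) and (23) give $m_0\le2V_0+2J$ and $m_{j+1}\le m_j+J$. Hence

$$m_j\le2ak_j/r \tag{25}$$

holds for $j=0$ when $k_0$ is large. It passes from $j$ to $j+1$ whenever $n_j\ge rJ/(2a)$.

*Step 2: admissibility.* If (25) holds, then Lemma 8 (i) gives

$$a_j\big(L(k_j,n_j+1)-L(k_j,n_j)\big)\le a_j/2+a\le J-2\kappa.$$

Maximality of $n_j$ now implies (24). By Lemma 8 (ii), we also have

$$m_j\ge cV_j-C,\qquad V_{j+1}\ge cm_j-C. \tag{26}$$

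*Step 3: short flights grow.* Suppose that $m_i^2\le\Theta k_i+O(\sqrt{k_i})$. Let $m\in a_{i+1}\mathbb Z$ satisfy $0<m\le m_i+\delta^\star$. By (21),

$$V_{i+1}+a_i-\kappa-a_{i+1}L\Big(k_{i+1},\frac m{a_{i+1}}\Big)\ge\frac{J-\delta^\star}2-\frac{rJ\Theta}{12ab}-\kappa-O(k_0^{-1/2})=\kappa-O(k_0^{-1/2}).$$

For large $k_0$ this is positive, so $m_{i+1}\ge m$.

Let $j$ be even with $m_j^2\le\Theta k_j$. Apply this observation with $i=j$ and the multiple of $a$ supplied by Lemma 7 (i). It gives $m_{j+1}\ge m_j+b-\delta^\star$. Since $m_{j+1}\le m_j+J$, we may apply it again with $i=j+1$ and $m=m_j+b$. Thus

$$m_{j+1}\ge m_j,\qquad m_{j+2}\ge m_j+b. \tag{27}$$

*Step 4: induction.* We claim that (25) and $m_j\ge c_0\sqrt{k_0}$ hold for all $j$, for a small $c_0>0$ independent of $k_0$. They hold at $j=0$ by Step 1 and (26). Suppose that they hold at an even $j$.

If $m_j^2\le\Theta k_j$, then (27) and Step 1 give both claims at $j+1$ and $j+2$. Otherwise $m_j>\sqrt{\Theta k_0}$, and two applications of Step 1 and (26) give the same conclusion. This proves (i) and (ii).

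*Step 5: the rate.* By (13), applied to this run, and Lemma 8 (i), we have $m_j=O(\sqrt{k_j})$. For even $j$, put $D_j=m_j^2-\Theta k_j$.

Suppose that $D_j\le0$. Then (27) gives $m_{j+2}^2-m_j^2\ge2bm_j$. Using $r\ge3$ and (15),

$$\Theta(k_{j+2}-k_j)\le\frac{\Theta J}{ab}m_j+C\le2(b-4\kappa)m_j+C.$$

Hence $D_{j+2}\ge D_j+1$ when $k_0$ is large.

Suppose instead that $D_j>0$. By (21) and (24), $m_{j+2}\ge m_j-O(1)$, so $D_{j+2}\ge-O(\sqrt{k_j})$.

The two cases give $\liminf m_j^2/k_j\ge\Theta$ along even $j$. By Lemma 8 (iii), the maximum of $\Phi_0$ during flight $j$ is $m_j^2/8+O(m_j)$. This proves (iii). ∎

### B.3 Proof of Theorem 4 (i)

We use the Kakutani–Fan–Glicksberg theorem [19]. It states that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided that it has a closed graph and nonempty convex values.

By coercivity, $0$ is interior to $\operatorname{dom}\Phi^c$. By (2), the closure of this domain contains $ae$ and $-be$. Thus, for some $\varrho\in(0,1)$, the closed $\varrho$-neighbourhood $\mathcal S$ of the segment $[-b+\kappa,a-\kappa]e$ lies in its interior.

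On $\mathcal S$, the map $\partial\Phi^c=(\partial\Phi)^{-1}$ has nonempty convex values, contained in a ball of some radius $B$ about $0$ [20, Theorems 23.4, 23.5 and 24.7].

*The unknowns.* Take the run of Lemma 9. Call the $k_j$ *nodes*, and regard $[0,k_0]$ as an initial flight. For a small $\delta>0$, let $\mathcal Z$ consist of all choices of

- vectors $y_j\in\mathbb R^d$ with $\|y_j\|\le B$, one for each node;
- vectors $\zeta_k\in\mathbb R^d$ at the other indices, with $\sum\|\zeta_k\|\le\delta$ over each flight.

This set is convex and compact in the product topology. Given $(y,\zeta)\in\mathcal Z$, define $\Delta_k$ by $\Delta_{k_j}=y_j$ and, away from the nodes,

$$\Delta_{k+1}-\Delta_k=\gamma_k(\Delta_k-\Delta_{k-1})-\zeta_k.$$

Put $x_k=\bar x_ke+\Delta_k$.

*Velocities.* In the initial flight, the increments of $\Delta$ have norm at most $\delta$, because $\gamma_0=0$. In flight $j$, the $l$th increment equals the first multiplied by $((k_j+1)/(k_j+l))^r\in[\exp(-2),1]$, plus a vector of norm at most $\delta$ determined by $\zeta$. The increments sum to $y_{j+1}-y_j$. They are therefore uniquely determined, with norm at most $C(\delta+B/n_j)$.

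Choose $\delta$ small and then $k_0$ large, so that all increments have norm at most $\varrho/2$. The force required by the sequence $x_k$ at a node then satisfies

$$\widehat\xi_j:=\gamma_{k_j}v_{k_j}-v_{k_j+1}\in\mathcal S. \tag{28}$$

*Positions.* At an interior index $k=k_j+l$, Lemma 8 (ii) gives $|\bar x_k|\ge cl(n_j-l)$, while $\|\Delta_k\|\le B+\min\{l,n_j-l\}$. For large $k_0$, the point $x_k$ thus lies in the appropriate cone $\pm\mathcal K$ and has norm at least $\frac c2l(n_j-l)$.

The sums $\sum_{l=1}^{n-1}(l(n-l))^{-1/2}$ are bounded in $n$. After increasing $k_0$, (2) therefore gives

$$\sum_{k_j<k<k_{j+1}}\ \sup_{\xi\in\partial\Phi(x_k)}\|\xi-\bar\xi_ke\|\le\delta \tag{29}$$

uniformly in $j$ and $(y,\zeta)$. The same holds for $0\le k<k_0$. There we use $\bar x_k\ge ck_0(k_0-k)$, $\|\Delta_k\|\le B+k_0-k$, and $\sum_{k<k_0}(k_0(k_0-k))^{-1/2}\le2$.

*The fixed point.* Map $(y,\zeta)$ to the set of all $(y',\zeta')$ such that

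$$y_j'\in\partial\Phi^c(\widehat\xi_j),\qquad \zeta_k'\in\partial\Phi(x_k)-\bar\xi_ke.$$

By (28) and (29), this is a self-map of $\mathcal Z$ with nonempty convex values. Its graph is closed, since each $x_k$ and $\widehat\xi_j$ depends continuously on finitely many unknowns. At a fixed point, $x_k$ satisfies (4) at every index, so it is a run for $\Phi$.

Along this run, $\Delta_k=O(\sqrt k)$. Also, (2) gives $\Phi(se)=\Phi_0(s)+o(|s|)$. Since $\Phi$ is Lipschitz, Lemma 9 (iii) yields $\limsup_k\Phi(x_k)/k\ge\Theta/8$. As $\kappa\downarrow0$,

$$\frac\Theta8\to\frac{3ab}{4r}\cdot\frac{J-\delta^\star}J=\frac{3ab}{8r}(1+\chi).$$

This proves (i). Together with Appendix A.3, it also proves (ii). ∎

### B.4 Proof of Corollary 5

The function $\Phi$ is coercive because the $u_i$ span $\mathbb R^d$. Choose signs $\sigma_i$ maximizing the norm of $\xi^\circ=\sum_i\sigma_i\lambda_iu_i$. Every subgradient of $\Phi$ has norm at most $\|\xi^\circ\|$.

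Flipping one sign cannot increase this norm, so

$$\sigma_i\langle u_i,\xi^\circ\rangle\ge\lambda_i\|u_i\|^2>0.$$

In a narrow cone about $\xi^\circ$ we therefore have $\sigma_i\langle u_i,x\rangle\ge c\|x\|$ for all $i$. Hence (2) holds with $e=\xi^\circ/\|\xi^\circ\|$ and $a=b=\|\xi^\circ\|=G$. Since $\chi(G,G)=0$, Theorems 3 and 4 give (8). ∎

## C The Polyhedral Example

We prove Theorem 6 by prescribing forces with finitely many values, and then building a function whose gradients produce them. Two auxiliary coordinates select the force at each crossing. Two more control a finite initial segment.

### C.1 A Periodic Pattern of Forces

For $j\ge2q$, set

$$n_j=\lfloor j/q\rfloor,\qquad k_{2q}=1,\qquad k_{j+1}=k_j+n_j,\qquad \sigma_j=(-1)^j.$$

Then $n_j^2/k_j\to2/q$. On $[k_j,k_{j+1}]$, let $\bar x_k$ be $\sigma_j$ times the flight $w$ with parameters $(k_j,n_j)$. By (21), the force it requires at $k_j$ is

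$$\bar\xi_j=\sigma_j\big(R(k_{j-1},n_{j-1})-L(k_j,n_j)\big)=f_j+o(1),\qquad f_j=-\sigma_j\Big(\frac12\mathbf 1_{q\mid j}+\frac r{3q}\Big).$$

We have $f_{j+q}=-f_j$ and $|f_j|\le\theta:=\frac12+\frac r{3q}<1$.

Let $\omega=\exp(\mathrm i\pi/q)$, and choose $\mu>0$ with $\mu^2=(1-\theta)|1-\omega|^2/6$. Define forces in $\mathbb R\times\mathbb C\cong\mathbb R^3$ by

$$g_0=0,\qquad g_{k_j}=(f_j,\mu\omega^j),\qquad g_k=(\sigma_j,0)\quad(k_j<k<k_{j+1}).$$

Let $(x_k,y_k)$ solve (10) with these forces, starting at rest at $0$.

**Lemma 10.** *We have $x_k=\bar x_k+O(1)$ and $y_{k_j}=\dfrac{\mu n_j}{|1-\omega|^2}\,\omega^j+O(1)$.*

*Proof.* Let $\mathcal C_s$ be the class of sequences with a complete asymptotic expansion $\sum_{l\ge0}\pi_l(j)j^{s-l}$ whose coefficients are antiperiodic, meaning that $\pi_l(j+q)=-\pi_l(j)$.

The difference operator is injective, hence invertible, on the finite-dimensional space of antiperiodic sequences. Repeated summation by parts shows that the partial sums of a sequence in $\mathcal C_s$ equal a constant plus a sequence in $\mathcal C_s$. A leading coefficient $\omega^j$ becomes $\omega^j/(1-\omega^{-1})$.

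On each residue class modulo $q$, the numbers $n_j$ and $k_j$ are polynomials in $j$ of degrees one and two. Expand $(1+l/k_j)^{\pm r}$ binomially and sum the powers of $l$. This shows that

$$(k_j+1)^r,\qquad T_j:=\sum_{k_j<i\le k_{j+1}}i^{-r},\qquad L(k_j,n_j),\qquad R(k_j,n_j)$$

have complete expansions with $q$-periodic coefficients, of orders $2r$, $1-2r$, $1$ and $1$. For the last two we use (20). In particular, $f_j-\bar\xi_j\in\mathcal C_{-1}$.

Consider a solution of (10) whose forces eventually vanish off the indices $k_j$, and form a sequence $\phi_j\in\mathcal C_s$ at these indices. For $k_j<k\le k_{j+1}$, the quantity $k^rv_k$ is constant and equals

$$\text{const}-\sum_{l\le j}(k_l+1)^r\phi_l\ \in\ \text{const}+\mathcal C_{s+2r}.$$

Multiplying by $T_j$ shows that the displacement from $k_j$ to $k_{j+1}$ lies in $O(j^{1-2r})+\mathcal C_{s+1}$. The first term is summable, so the position at $k_j$ lies in $O(1)+\mathcal C_{s+1}$. Between $k_j$ and $k_{j+1}$, the solution stays on the segment joining its endpoint values.

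For $x_k-\bar x_k$ we have $s=-1$, which gives the first claim. For $y_k$ we have $s=0$, and the leading term at $k_j$ is

$$-\frac{\mu n_j\omega^{j-1}}{(1-\omega^{-1})^2}=\frac{\mu n_j\omega^j}{|1-\omega|^2}. \qquad ∎$$

Define the polyhedral norm

$$\mathcal N(x,y)=\max\Big\{x,\ -x,\ \max_{0\le i<2q}\big(f_ix+\mu\operatorname{Re}(\omega^{-i}y)\big)\Big\}.$$

At $k=k_j$, Lemma 10 shows that $x_k=O(1)$, and that the piece indexed by $i$ has value

$$\frac{1-\theta}6\,n_j\cos\frac{\pi(j-i)}q+O(1).$$

For $k_j<k<k_{j+1}$ and large $j$, Lemmas 8 (iii) and 10 give

$$\sigma_jx_k\ge n_j/3,\qquad \mu|y_k|\le(1-\theta)n_j/6+O(1).$$

In both cases, the piece with gradient $g_k$ exceeds every other piece by a margin tending to infinity. Also $\mathcal N(x_k,y_k)\to\infty$. Fix $K\ge1$ such that this value and this margin are at least $3$ for all $k\ge K$.

### C.2 Proof of Theorem 6

Let $\Lambda$ be large and $s_k=\Lambda\max\{K-k,0\}$. Let the scalar sequence $z_k$ solve (10) with forces $s_k$, starting at rest at $0$. It is strictly decreasing. It is also bounded, since its velocity is a constant multiple of $k^{-r}$ for $k\ge K$.

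Put $c_K=0$. For $l<K$, choose $c_l$ so that the lines $s_lz+c_l$ and $s_{l+1}z+c_{l+1}$ meet at $(z_l+z_{l+1})/2$. At $z_k$, the line with index $\min\{k,K\}$ exceeds all the others by at least $c\Lambda^2$, where $c>0$ is independent of $k$ and $\Lambda$.

Consider

$$\Psi(x,y,z)=\max\Big\{\mathcal N(x,y),\ \max_{l<K}\big(\langle g_l,(x,y)\rangle+s_lz+c_l\big)\Big\}.$$

For large $\Lambda$, the active piece at $(x_k,y_k,z_k)$ has gradient $(g_k,s_k)$, and both its value and its margin are at least $3$. For $k<K$ this holds because the terms of order $\Lambda^2$ dominate. For $k\ge K$ it holds because $\langle g_l,\cdot\rangle\le\mathcal N$ and $s_lz_k+c_l\le-c\Lambda^2$ for $l<K$.

To make the function homogeneous and coercive, add a coordinate $\tau$ and define

$$\Phi(x,y,z,\tau)=\max\Big\{\mathcal N(x,y),\ \max_{l<K}\Big(\langle g_l,(x,y)\rangle+s_lz+\frac{c_l\tau}T\Big),\ \beta|z|,\ \beta|\tau|\Big\},$$

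with $T,\beta>0$. This function satisfies (i).

Start $\tau_k$ at rest at $T$, with forces $c_k/T$ for $k<K$ and zero afterwards. Then $\tau_k=T+O(1/T)$ uniformly in $k$. Choose $T$ large and then $\beta$ small. At every point $(x_k,y_k,z_k,\tau_k)$, the prescribed force is the gradient of the unique active piece of $\Phi$, with margin at least $1$. This sequence is therefore a run.

Because the margin is uniform, every sufficiently small translate of the whole sequence is also a run with the same active pieces. This gives an open ball $U$ of starting points. Along each of these runs, $\Phi\ge\mathcal N\to\infty$. By Lemmas 8 (iii) and 10, the upper limit of the objective divided by $k$ is at least

$$\lim_j\frac{n_j^2}{8k_j}=\frac1{4q}.$$

Finally, $\Phi$ is positively homogeneous, so multiplying a run with stepsize $1$ by $\epsilon^2$ gives a run with stepsize $\epsilon$. This proves (ii). ∎
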